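\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\allowdisplaybreaks[4]
\def\IF{\mathrm{IF}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf Sharp bounds for adjusted Nelson--Aalen estimators when the propensity score omits confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted Nelson--Aalen and Kaplan--Meier estimators rely on a correct propensity score and on independence of the counterfactual censoring and failure times. Suppose that unmeasured confounders can change the treatment odds by a factor $\Gamma$. The weights then distort both the failures and the risk sets, and the range of the estimand is the value of a nonconvex program over functions of the covariates and the outcome. We solve this program. The key fact is that the product-limit functional is monotone in the distribution of one fully observed variable, the follow-up time with a sign attached. This gives sharp bounds in closed form for counterfactual survival probabilities and cumulative cause-specific hazards, under any pattern of censoring. We estimate the bounds without a model for censoring. The estimated bounds stay valid when one of two working models is wrong, and they are efficient under margin and rate conditions. For the cumulative incidence of a competing event, we give a closed form early in follow-up and an approximation scheme for all times, and we prove that computing the sharp bounds is NP-hard in general.
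\end{abstract}

\section{Introduction}\label{sec1}

Analyses of censored data with competing risks usually begin with the cause-specific hazards, which determine the survival and cumulative incidence functions (Prentice et al., 1978). In observational studies, the counting and at-risk processes can be weighted by the inverse propensity score to remove measured confounding. The resulting adjusted curves are widely used (Cole and Hern\'an, 2004; Xie and Liu, 2005; Xu et al., 2026).

Deng and Wang (2024) stated the assumptions behind the adjusted Nelson--Aalen estimator in terms of potential outcomes. Their condition on censoring is that the potential censoring time is independent of the potential failure time in the whole population. It need not hold within a treatment group, and it leaves the propensity score as the only function to be modeled. They asked how uncertainty about this score affects inference, and found in numerical studies that its sampling error matters little. The error due to omitted confounders is of a different kind, since it does not shrink with the sample size.

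For uncensored outcomes, this second error is well understood under the marginal sensitivity model of Tan (2006). Zhao, Small and Bhattacharya (2019) optimized the weighted mean over a box of weights. Dorn and Guo (2023) showed that this is conservative, because true weights must also balance the covariates, and they derived the sharp bounds. Masten and Poirier (2018) obtained sharp bounds on distribution functions in a closely related model. Dorn, Guo and Kallus (2025) gave efficient estimators that remain valid under some misspecification. These results use the linearity of a mean in the weights.

Two approaches have been taken for censored outcomes. Lee, Park and Lee (2024) optimized the area under a weighted Kaplan--Meier curve over a box of weights. They did so numerically, apart from special censoring patterns, and without the balancing constraints needed for sharpness. Baitairian et al.\ (2026) obtained analytic bounds under conditionally independent censoring. If censoring is independent of failure within the observed treatment group, then the failure distribution of that group is identified, and the uncensored theory can be applied to it. Hidden confounding can destroy this independence. When an unrecorded prognostic factor and an unrecorded cause of dropout both influence treatment, conditioning on treatment makes failure and censoring dependent, even if they are independent in the population. The condition of Deng and Wang allows this. To our knowledge, sharp bounds under their condition have not been found.

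In this article, we find them. We order the observations from those still at risk, through late and then early censorings, to early and then late failures. We prove that the cumulative hazard increases whenever probability mass moves up this order. It is known that delaying one failure can lower a Kaplan--Meier estimate (Oakes, 1993). We need much more, namely a single order that works for every distribution and hence for all weights at once. It reduces the censored problem to the uncensored one, for both identification and efficient estimation. We then show that no comparable reduction exists for the cumulative incidence of a competing event unless P${}={}$NP.

Section \ref{sec2} gives the assumptions, the sharp bounds and their estimators. Section \ref{sec3} treats inference, and Section \ref{sec4} treats cumulative incidences. Section \ref{sec5} works through an example. Section \ref{sec6} discusses extensions and what remains open. All proofs are in Supplementary Material A.

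\section{Identification and estimation}\label{sec2}

We observe covariates $X$, a treatment $A\in\{0,1\}$, a follow-up time $T>0$ and an event type $\Delta\in\{0,\ldots,J\}$, where type 0 is censoring. Times after the end of study $t^*$ are recorded as $\infty$, with type 0. Under treatment $a$, let $\tilde T^a$, $\tilde\Delta^a$ and $\tilde C^a$ be the potential failure time, failure type and censoring time. Put $T^a=\tilde T^a\wedge\tilde C^a$ and $\Delta^a=\tilde\Delta^aI\{\tilde T^a\le\tilde C^a\}$. Write $e(a;x)=P(A=a\mid X=x)$, and fix $\Gamma>1$.

\begin{assumption}[Bounded confounding]\label{a1}
There is an unobserved variable $U$ such that $A\indep(\tilde T^a,\tilde\Delta^a,\tilde C^a)_{a=0,1}\mid X,U$, and the odds ratio between $P(A=1\mid X,U)$ and $e(1;X)$ lies in $[1/\Gamma,\Gamma]$.
\end{assumption}

\begin{assumption}[Completely random censoring]\label{a2}
For each $a$, the time $\tilde C^a$ is independent of $(\tilde T^a,\tilde\Delta^a)$.
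\end{assumption}

\begin{assumption}[Positivity]\label{a3}
For some $c>0$ and each $a$, $e(a;X)\ge c$ and $P(T>t^*\mid A=a)\ge c$.
\end{assumption}

\begin{assumption}[Consistency]\label{a4}
$(T,\Delta)=(T^A,\Delta^A)$.
\end{assumption}

Setting $\Gamma=1$ gives the model of Deng and Wang (2024). Let $\mu^a$ be the law of $(T^a,\Delta^a)$. By Assumption \ref{a2}, the counterfactual hazard and cumulative incidence of cause $j$ are
\begin{equation}\label{haz}
d\Lambda_j^a(s)=\frac{\mu^a(T\in ds,\Delta=j)}{\mu^a(T\ge s)},\qquad
F_j^a(t)=\int_{(0,t]}\prod_{u<s}\Big\{1-\sum_{k=1}^Jd\Lambda_k^a(u)\Big\}\,d\Lambda_j^a(s),
\end{equation}
where $\prod$ is the product integral. Fix $t\le t^*$ and a set $\mathcal J\subseteq\{1,\ldots,J\}$ of causes. Our first estimand is
\[
L^a(t)=-\log\prod_{s\le t}\Big\{1-\sum_{j\in\mathcal J}d\Lambda_j^a(s)\Big\}.
\]
If $\mathcal J=\{j\}$ and failure times are continuous, it equals $\Lambda_j^a(t)$. If $\mathcal J$ contains all causes, then $\exp\{-L^a(t)\}=P(\tilde T^a>t)$, with or without ties.

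Let $P_x^a$ be the law of $(T,\Delta)$ given $X=x$ and $A=a$. Call a function $r_a(T,\Delta,X)$ \emph{admissible} if $1/\Gamma\le r_a\le\Gamma$ and $\int r_a\,dP_x^a=1$ for every $x$.

\begin{lemma}\label{lem1}
A pair $(\mu^1,\mu^0)$ is compatible with the observed law and Assumptions \ref{a1}--\ref{a4} if and only if there are admissible $r_1,r_0$ such that
\begin{equation}\label{set}
\mu^a(\cdot)=E\left[I\{A=a\}\left\{1+\frac{e(1-a;X)}{e(a;X)}\,r_a\right\}I\{(T,\Delta)\in\cdot\,\}\right],\quad a=0,1.
\end{equation}
Every such pair is produced by a binary $U$.
\end{lemma}

Thus we must optimize $L^a(t)$ over $r_a$, with one constraint for each covariate value. The objective is neither convex nor concave. Define the \emph{signed follow-up time}
\[
Z=\begin{cases}T,&T\le t\text{ and }\Delta\in\mathcal J,\\ -(T\wedge t),&\text{otherwise.}\end{cases}
\]
It is observed for everyone. An individual is at risk at $s\in(0,t]$ when $|Z|\ge s$, and fails from a cause in $\mathcal J$ at $s$ when $Z=s$. For a law $\mu$ on $[-t,t]$ with an atom at $-t$ and tail function $H(z)=\mu(Z>z)$, put
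\[
L(H)=-\log\prod_{0<s\le t}\left\{1-\frac{\mu(Z\in ds)}{\mu(|Z|\ge s)}\right\}.
\]
Then $L^a(t)=L(H)$ when $H$ is the tail function of $Z$ under $\mu^a$.

\begin{theorem}\label{thm1}
Let $H$ and $H'$ be tail functions of laws on $[-t,t]$ that have an atom at $-t$. With $z(y)=\inf\{z:H(z)\le y\}$,
\begin{equation}\label{rep}
L(H)=\int_0^{H(0)}\frac{dy}{y+1-H(-z(y))}.
\end{equation}
Moreover,
\begin{equation}\label{lip}
L(H')-L(H)\le\frac{\sup_{z\in\mathbb R}\{H'(z)-H(z)\}}{1-H'(-t)}.
\end{equation}
In particular, $H'\le H$ implies $L(H')\le L(H)$.
\end{theorem}

The theorem holds for weighted empirical laws, so it also solves the sample programs exactly. Suppose that each weight may vary in a positive interval, for whatever reason, and that the total weight in each covariate stratum is prescribed. Start from the lower limits and, within each stratum, raise the weights to their upper limits in decreasing order of $Z$ until the total is reached. This maximizes the weighted tail function at every $z$, and so minimizes the weighted Kaplan--Meier estimate at $t$. If no totals are prescribed, raise exactly the weights with $Z>0$. This follows by placing unused weight at zero, where it does not affect $L$.

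We now return to the population. Let $\kappa=1/(1+\Gamma)$ and $p_a(z\mid x)=P(Z>z\mid X=x,A=a)$. Define
\[
g_+(p)=\min\{\Gamma p,\,1-(1-p)/\Gamma\},\qquad g_-(p)=\max\{p/\Gamma,\,1-\Gamma(1-p)\},
\]
which have kinks at $\kappa$ and $1-\kappa$, and
\begin{equation}\label{H}
H_a^\pm(z)=E\big[e(a;X)\,p_a(z\mid X)+e(1-a;X)\,g_\pm\{p_a(z\mid X)\}\big].
\end{equation}
These are the known bounds on the tail function of an uncensored outcome (Masten and Poirier, 2018; Dorn and Guo, 2023), applied to $Z$.

\begin{theorem}\label{thm2}
Under Assumptions \ref{a1}--\ref{a4}, the set of values of $(L^1(t),L^0(t))$ compatible with the observed law is exactly
\[
[L(H_1^-),L(H_1^+)]\times[L(H_0^-),L(H_0^+)].
\]
The upper endpoint for treatment $a$ is attained in \eqref{set} by taking $r_a=\Gamma$ on the highest fraction $\kappa$ of the conditional law of $Z$ given $(X,A=a)$, and $r_a=1/\Gamma$ on the rest, with an atom split proportionally. For the lower endpoint, the lowest fraction $\kappa$ is used.
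\end{theorem}

Because the set is a rectangle, its corners give sharp bounds on differences of survival probabilities and on ratios of cumulative hazards. Inverting the survival bounds in $t$ gives sharp bounds on quantiles of the failure time.

To estimate an endpoint, fix $a$ and drop it from the notation. Write $D=I\{A=a\}$. For working models $\bar e=\bar e(X)\in[c,1-c]$ and $\bar p=\bar p(z\mid X)$, a tail function of a law on $[-t,t]$, let
\[
\xi^\pm(z;\bar e,\bar p)=D\,I\{Z>z\}+(1-D)g_\pm(\bar p)+D\,\frac{1-\bar e}{\bar e}\,\dot g_\pm(\bar p)\,\big[I\{Z>z\}-\bar p\big].
\]
Here $\dot g_\pm$ is the slope of $g_\pm$, taken from the left at the kink. This is the score of Dorn, Guo and Kallus (2025) for the binary outcome $I\{Z>z\}$.

Split $n$ independent observations into a fixed number of folds of comparable size. Evaluate each score at models $(\widehat e,\widehat p)$ fitted on the other folds, and let $\widehat H^\pm(z)$ be the average score. To turn it into a tail function, put
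\[
\Pi h(z)=\min\Big\{1-c^2/2,\ \sup_{z\le z'\le t}h(z')\Big\},\qquad -t\le z\le t.
\]
The estimators of $L^\pm=L(H^\pm)$ are
\[
\widehat L^\pm=L(\Pi\widehat H^\pm).
\]
They require no optimization and no model for censoring. Since $Z$ is fully observed, $p$ can be fitted by any method for conditional distributions.

\section{Asymptotic properties and inference}\label{sec3}

Let $\|\cdot\|_2$ be the $L_2$ norm under the observed law. Taking the largest value over the folds, define
\[
\varepsilon_e=\|\widehat e-e\|_2,\qquad
\varepsilon_p=\sup_z\|\widehat p(z\mid\cdot)-p(z\mid\cdot)\|_2,\qquad
\varepsilon_\infty=\sup_{z,x}|\widehat p(z\mid x)-p(z\mid x)|.
\]

\subsection{When a working model may be wrong}

\begin{theorem}\label{thm3}
Under Assumptions \ref{a1}--\ref{a4},
\[
\widehat L^+\ge L^+-O_p(n^{-1/2}+\varepsilon_e\varepsilon_p),\qquad
\widehat L^-\le L^-+O_p(n^{-1/2}+\varepsilon_e\varepsilon_p),
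\]
and $\widehat L^\pm-L^\pm=O_p(n^{-1/2}+\varepsilon_p)$.
\end{theorem}

Suppose that $e$ is estimated at the parametric rate. Then, however poor $\widehat p$ is, the estimated interval contains the sharp one up to an error of order $n^{-1/2}$. As for the adjusted Nelson--Aalen estimator itself, validity needs only the model for treatment. If $\widehat p$ is consistent, the sharp interval is recovered whether or not $\widehat e$ is consistent. With finitely many covariate values, it is recovered at the parametric rate.

\subsection{When both working models are consistent}

\begin{assumption}[Continuity and margin]\label{a5}
Given $A=a$, the time $T$ has no atom in $(0,t]$. For some $C$, all $u>0$ and $b\in\{\kappa,1-\kappa\}$, we have $\sup_zP\{|p(z\mid X)-b|\le u\}\le Cu$.
\end{assumption}

Let $\mu^\pm$ be the law with tail function $H^\pm$, and let $R^\pm(s)=\mu^\pm(|Z|\ge s)$. Define a measure on $(-t,t)$ by
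\begin{equation}\label{m}
m^\pm(dz)=\delta_0(dz)+\frac{\mu^\pm(-Z\in dz)}{R^\pm(|z|)^2},
\end{equation}
where $\delta_0$ is the unit mass at zero.

\begin{theorem}\label{thm4}
Suppose that Assumptions \ref{a1}--\ref{a5} hold, with $\varepsilon_e=o_p(1)$, $\varepsilon_\infty=o_p(n^{-1/4})$ and $\varepsilon_e\varepsilon_\infty=o_p(n^{-1/2})$. Then $\widehat L^\pm$ is asymptotically linear with influence function
\[
\IF^\pm=\int\{\xi^\pm(z;e,p)-H^\pm(z)\}\,m^\pm(dz),
\]
and thus
\[
\sqrt n\,(\widehat L^\pm-L^\pm)\xrightarrow{d}N\big(0,E\{(\IF^\pm)^2\}\big).
\]
This is the efficient influence function in the nonparametric model. Its variance is consistently estimated by the sample variance $(\widehat\sigma^\pm)^2$ of $\int\xi^\pm(z;\widehat e,\widehat p)\,\widehat m^\pm(dz)$, where $\widehat m^\pm$ is \eqref{m} computed from $\Pi\widehat H^\pm$.
\end{theorem}

When the variances are positive, the interval
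\[
\big[\widehat L^--1.96\,\widehat\sigma^-/\sqrt n,\ \widehat L^++1.96\,\widehat\sigma^+/\sqrt n\big]
\]
covers the whole identified interval with asymptotic probability at least 95\%. Inference for bounds on treatment effects follows by combining the influence functions of the two groups.

\section{From hazards to incidences}\label{sec4}

With competing events, $F_j^a(t)$ depends on the paths of several hazards, so its sharp bounds do not follow from theirs. We first state what can be computed.

\begin{theorem}\label{thm5}
Suppose that Assumptions \ref{a1}--\ref{a4} hold.

(i) If $P(T>t\mid X,A=a)\ge1-\kappa$ almost surely, the sharp upper bounds on $F_j^a(s)$, for all $j$ and all $s\le t$, are attained by taking $r_a=\Gamma$ on $\{T\le t\}$. If $P(T>t\mid X,A=a)\ge\kappa$ almost surely, the sharp lower bounds are attained by taking $r_a=1/\Gamma$ on $\{T\le t\}$.

(ii) Fix $J$, $c$ and a rational $\Gamma$. For a finitely supported observed law with rational probabilities, both sharp bounds on $F_j^a(t)$ can be computed within $\epsilon$ in time $2^{O(1/\epsilon)}$ times a polynomial in the length of the input.
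\end{theorem}

The dependence on $1/\epsilon$ cannot be made polynomial.

\begin{theorem}\label{thm6}
Fix a rational $\Gamma>1$. Consider finitely supported observed laws with rational probabilities, $J=2$, $e\equiv1/2$ and $P(T>t^*\mid A=a)\ge1/8$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the sharp upper bound on $F_1^1(t^*)$ within $\epsilon$ in time polynomial in $1/\epsilon$ and the length of the input. The same holds for the lower bound.
\end{theorem}

The obstacle also affects estimation. Let $K$ be the number of support points, and let $b,\gamma>0$. Suppose that an estimator ran in time polynomial in $(n,K)$ and had error at most $K^bn^{-\gamma}$ with probability $2/3$ under all these laws. Applying it to simulated samples would give a randomized polynomial-time algorithm for an NP-hard problem.

Censoring and competing risks are both needed for this result. Without censoring, an incidence is a mean and the uncensored theory applies. Without competing risks, Theorem \ref{thm2} applies.

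\section{Numerical illustration}\label{sec5}

Take one cause, no covariates, $e=1/2$ and $\Gamma=2$. Suppose that the data in group $a$ have the law generated by independent exponential failure and censoring times with rates $\lambda$ and $3\lambda$. Choose $t$ so that $e^{-4\lambda t}=1/9$. By time $t$, a fraction $2/9$ has failed and a fraction $6/9$ has been censored. The extreme weights relative to this group are $3/2$ and $3/4$.

For the upper bound, weight $3/2$ goes to the highest third of $Z$. This consists of all failures and the earliest censorings, the latter with mass $1/9$. While these censorings occur, the weighted risk set falls from $1$ to $7/9$, and failures make up $1/4$ of the exits. Afterwards it falls to $1/12$, and failures make up $2/5$ of the exits. The lower bound is computed in the same way, giving
\[
L^+=\tfrac14\log\tfrac97+\tfrac25\log\tfrac{28}3,\qquad
L^-=\tfrac14\log\tfrac95+\tfrac17\log\tfrac{10}3.
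\]
Table \ref{tab} compares the resulting interval with two others. Fitting the Kaplan--Meier curve first and then applying the uncensored bounds is correct when censoring is independent within the group. Under Assumption \ref{a2}, it excludes attainable values on both sides.

\begin{table}[h]
\centering
\caption{Bounds on $P(\tilde T^a\le t)$, whose value without hidden confounding is $0.423$}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Lower & Upper\\
\midrule
Sharp bounds (Theorem \ref{thm2}) & 0.273 & 0.616\\
Box of weights without balancing & 0.257 & 0.617\\
Uncensored bounds applied to the Kaplan--Meier limit & 0.317 & 0.567\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec6}

Working on the hazard scale has a further advantage when the propensity score is in doubt. On this scale the sharp sensitivity analysis is a sorting operation, while on the incidence scale it is NP-hard. We close with three remarks.

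First, censoring may depend on covariates. Suppose that Assumption \ref{a2} and positivity hold given a function $V$ of $X$, possibly $V=X$. Lemma \ref{lem1} and Theorem \ref{thm2} then apply at each level of $V$. The sharp bounds on the counterfactual survival probability are $E[\exp\{-L(H_V^\pm)\}]$, where $H_V^\pm$ is \eqref{H} with the expectation taken given $V$. Our inference results cover only constant $V$.

Second, Theorem \ref{thm1} does not depend on the sensitivity model. Under any model for $\mu^a$, a bound on the tail function of $Z$ that is itself a tail function, with an atom at $-t$, gives a bound on $L^a(t)$. That bound is sharp whenever a single compatible law attains the tail bound at every $z$.

Third, our bounds are sharp at each $t$ separately, since $Z$ depends on $t$. Their integrals are valid bounds on the restricted mean survival time but need not be sharp. We do not know the complexity of the sharp bounds for that estimand.

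\appendix
\section*{Supplementary material}
\section{Proofs of theoretical results}

\subsection{Lemma 1 (Compatible laws)}

\emph{Necessity.} Condition on $X=x$. By Bayes' rule and Assumption \ref{a1}, the law of $U$ given $A=1-a$ has a density in $[1/\Gamma,\Gamma]$ with respect to its law given $A=a$. The law of $(T^a,\Delta^a)$ given $U$ does not depend on $A$. Hence the law of $(T^a,\Delta^a)$ given $A=1-a$ is $r_aP_x^a$ for an admissible $r_a$. Averaging over $A$ and $X$ gives \eqref{set}.

\emph{Sufficiency.} We follow the idea of Dorn and Guo (2023) and then add the latent times. Write $r_a=\Gamma\pi_a+(1-\pi_a)/\Gamma$. Then $0\le\pi_a\le1$ and $\int\pi_a\,dP_x^a=\kappa$. Draw $(X,A)$ from the observed law, and draw $U\in\{0,1\}$ with $P(U=A\mid X,A)=\kappa$. Since $(1-\kappa)/\kappa=\Gamma$, the odds ratio in Assumption \ref{a1} is $\Gamma^{\pm1}$.

Given $(X,U)$, draw $(T^a,\Delta^a)$ independently of $A$ and independently for $a=0,1$. Use the law $\pi_aP_X^a/\kappa$ if $U=a$, and $(1-\pi_a)P_X^a/(1-\kappa)$ otherwise. Given $(X,A=a)$ the resulting law is $P_X^a$, and given $(X,A=1-a)$ it is $r_aP_X^a$. So the observed law is reproduced, and $(T^a,\Delta^a)$ has law $\mu^a$.

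Next we use the independent representation of a competing risks law (Tsiatis, 1975). Take a failure time and type with the hazards \eqref{haz}, and an independent censoring time with hazard
\begin{equation}\label{cens}
d\Lambda_0^a(s)=\frac{\mu^a(T\in ds,\Delta=0)}{1-\mu^a(T<s)-\mu^a(T=s,\Delta\ne0)}.
\end{equation}
The resulting follow-up time and type have the same type-specific hazards as $\mu^a$, and so have law $\mu^a$. In our model, draw $(\tilde T^a,\tilde\Delta^a,\tilde C^a)$ from the conditional law of this triple given its follow-up time and type, evaluated at $(T^a,\Delta^a)$, using fresh randomness. Its marginal law is that of the triple, so Assumption \ref{a2} holds. Assumption \ref{a1} is preserved. \qed

The weights in \eqref{set} are at least one. Every compatible law therefore satisfies
\begin{equation}\label{pos}
\mu^a(T>t^*)\ge P(A=a,T>t^*)\ge c^2.
\end{equation}

\subsection{Theorem 1 (Monotonicity)}

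We have $z(y)>z$ if and only if $y<H(z)$. Thus $z(\cdot)$ carries Lebesgue measure on $(0,H(0))$ to the restriction of $\mu$ to $(0,t]$. For $s>0$, put $b(s)=1-H(-s)=\mu(Z\le-s)$, so that $\mu(|Z|\ge s)=H(s-)+b(s)$.

If $s=z(y)$ is not an atom, then $y=H(s-)$ and the denominator in \eqref{rep} is $\mu(|Z|\ge s)$. These values of $y$ contribute the continuous part of the cumulative hazard. An atom $s$ contributes
\[
\int_{H(s)}^{H(s-)}\frac{dy}{y+b(s)}=-\log\left\{1-\frac{\mu(Z=s)}{\mu(|Z|\ge s)}\right\}.
\]
Adding the contributions proves \eqref{rep}.

Let $\delta=\sup_z\{H'(z)-H(z)\}\ge0$, and let $z'(\cdot)$ be the quantile function of $H'$. The integrand for $H'$ is at most $1/\{1-H'(-t)\}$. So the range $y\le\delta$ contributes at most the right side of \eqref{lip}. For $\delta<y<H'(0)$, we have $0<y-\delta<H(0)$ and $z'(y)\le z(y-\delta)$. Therefore
\[
H'(-z'(y))\le H'(-z(y-\delta))\le H(-z(y-\delta))+\delta.
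\]
The integrand for $H'$ at $y$ is thus at most the integrand for $H$ at $y-\delta$. This range contributes at most $L(H)$. \qed

\subsection{Theorem 2 (Sharp bounds)}

Fix $a$ and $x$, and write $p=p_a(z\mid x)$. For admissible $r$, the law $rP_x^a$ gives $\{Z>z\}$ a mass between $p/\Gamma$ and $\Gamma p$. It gives the complement a mass between $(1-p)/\Gamma$ and $\Gamma(1-p)$. So its tail function lies between $g_-(p)$ and $g_+(p)$. By Lemma \ref{lem1}, every compatible tail function satisfies $H_a^-\le H\le H_a^+$.

Let $q(x)$ be the smallest $z$ with $p_a(z\mid x)\le\kappa$. Put $r=\Gamma$ on $\{Z>q(x)\}$ and $r=1/\Gamma$ on $\{Z<q(x)\}$. On $\{Z=q(x)\}$, use the constant that makes the mean of $r$ equal to one. This constant can be taken in $[1/\Gamma,\Gamma]$, because
\[
P_x^a\{Z>q(x)\}\le\kappa\le P_x^a\{Z\ge q(x)\}.
\]
The tail function of $rP_x^a$ is $\Gamma p$ for $z\ge q(x)$ and $1-(1-p)/\Gamma$ for $z<q(x)$. It therefore equals $g_+(p)$ for all $z$. Hence one compatible law attains $H_a^+$ everywhere, and by symmetry another attains $H_a^-$.

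By Theorem \ref{thm1} and \eqref{pos}, $L(H_a^-)\le L^a(t)\le L(H_a^+)$, and both endpoints are attained. Convex combinations of the two choices of $r$ are admissible, and $L$ is continuous along them by \eqref{lip}. So all intermediate values occur. Finally, Lemma \ref{lem1} allows $r_1$ and $r_0$ to be chosen separately. \qed

\subsection{Theorem 3 (Validity under misspecification)}

We drop the sign $\pm$ when it is irrelevant. Constants $C$ may depend on $c$, $\Gamma$ and the constant in Assumption \ref{a5}. For fixed working models, conditioning on $X$ gives
\begin{equation}\label{bias}
E\xi(z;\bar e,\bar p)-H(z)=E\big[(1-e)\{g(\bar p)+\dot g(\bar p)(p-\bar p)-g(p)\}\big]+E\Big[\frac{e-\bar e}{\bar e}\,\dot g(\bar p)(p-\bar p)\Big].
\end{equation}
The first term is nonnegative for the concave function $g_+$ and nonpositive for the convex function $g_-$. Its integrand is at most $\Gamma|p-\bar p|$ in absolute value, and it vanishes unless the kink lies between $p$ and $\bar p$. The second term is at most $C\|\bar e-e\|_2\|\bar p-p\|_2$ in absolute value.

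Each of $I\{Z>z\}$, $\bar p$, $g(\bar p)$ and $\dot g(\bar p)$ is bounded, right-continuous and monotone in $z$. As $z$ varies, each forms a class whose subgraphs are nested, which is a VC-subgraph class. The class $\{\xi(z;\bar e,\bar p)\}_z$ is built from these by sums and products. It is therefore bounded and has polynomial uniform covering numbers, with constants that do not depend on $(\bar e,\bar p)$. Condition on the training folds and apply Theorem 2.14.1 of van der Vaart and Wellner (1996). The average score in each fold differs from its conditional mean by $O_p(n^{-1/2})$, uniformly in $z$.

It follows that, uniformly in $z$,
\[
\widehat H^+\ge H^+-\rho_n,\qquad\widehat H^-\le H^-+\rho_n,\qquad|\widehat H^\pm-H^\pm|\le\rho_n',
\]
with nonnegative $\rho_n=O_p(n^{-1/2}+\varepsilon_e\varepsilon_p)$ and $\rho_n'=O_p(n^{-1/2}+\varepsilon_p)$. Each $H^\pm$ is nonincreasing and is at most $1-c^2$ on $[-t,t]$, by \eqref{pos}. So these inequalities remain true after $\Pi$ is applied to $\widehat H^\pm$. The function $\Pi\widehat H^\pm$ is the tail function of a law with mass at least $c^2/2$ at $-t$. Now apply \eqref{lip}. \qed

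\subsection{Theorem 4 (Influence function and efficiency)}

Write $\xi(z)=\xi(z;e,p)$, and let $b$ be the kink of $g$.

\emph{Step 1: differentiability.} Consider $\mathcal L=L\circ\Pi$ on the c\`adl\`ag functions on $[-t,t]$ that vanish at $t$. The map $\Pi$ is a contraction in the supremum norm, so $\mathcal L$ is $2/c^2$-Lipschitz by \eqref{lip}.

Let $h=k\circ H$, where $k$ is Lipschitz on $[0,1]$ and $k(0)=k(1)=0$. Then $h(z)=\nu(Z>z)$ for a signed measure $\nu$ of total mass zero with a bounded density with respect to $\mu$. For small $\epsilon$, the function $H+\epsilon h$ is the tail function of $\mu+\epsilon\nu$ and is fixed by $\Pi$. By Assumption \ref{a5}, the only atom of these laws is at $-t$. Hence
\[
\mathcal L(H+\epsilon h)=\int_{(0,t]}\frac{(\mu+\epsilon\nu)(ds)}{R(s)+\epsilon\nu(|Z|\ge s)}.
\]
The derivative at $\epsilon=0$ is $\int\varphi\,d\nu$, where
\[
\varphi(z)=\frac{I\{z>0\}}{R(|z|)}-\int_0^{|z|}\frac{\mu(ds)}{R(s)^2}
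\]
is the usual influence function of the cumulative hazard (Reid, 1981). On $(0,t)$ we have $d(1/R)(s)=\{\mu(Z\in ds)+\mu(-Z\in ds)\}/R(s)^2$, and $R(0+)=1$. Thus $\varphi(z)-\varphi(-t)=m((-t,z))$, and Fubini's theorem gives $\int\varphi\,d\nu=\int h\,dm$.

Let $\mathcal T$ be the space of functions $k\circ H$ with $k$ continuous and $k(0)=k(1)=0$. The directions just considered are dense in $\mathcal T$, and $\mathcal L$ is Lipschitz. Therefore
\[
\frac{\mathcal L(H+\epsilon_nh_n)-\mathcal L(H)}{\epsilon_n}\to\int h\,dm
\]
whenever $\epsilon_n\to0$ and $h_n\to h\in\mathcal T$ uniformly. This is Hadamard differentiability tangentially to $\mathcal T$.

\emph{Step 2: the process $\widehat H$.} By \eqref{bias} and the margin condition, the conditional bias is at most
\[
C\varepsilon_\infty\sup_zP\{|p(z\mid X)-b|\le\varepsilon_\infty\}+C\varepsilon_e\varepsilon_\infty=o_p(n^{-1/2}),
\]
uniformly in $z$. Also,
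\[
\sup_z\|\xi(z;\widehat e,\widehat p)-\xi(z)\|_2^2\le C(\varepsilon_e^2+\varepsilon_\infty^2+\varepsilon_\infty)=o_p(1).
\]
Apply the local maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1) to these differences, conditionally on the training folds. With the covering bound above, it gives
\[
\sup_z\Big|\widehat H(z)-\frac1n\sum_{i=1}^n\xi_i(z)\Big|=o_p(n^{-1/2}).
\]
The class $\{\xi(z)\}_z$ is Donsker. So $\sqrt n(\widehat H-H)$ converges weakly to a Gaussian process whose paths are uniformly continuous for the semimetric $\|\xi(z)-\xi(z')\|_2$.

\emph{Step 3: the limit lies in $\mathcal T$.} For $z<z'$, put $d=E\{p(z\mid X)-p(z'\mid X)\}$. By \eqref{H}, $d\le\{H(z)-H(z')\}/c$. For every $u>0$,
\[
\|\xi(z)-\xi(z')\|_2^2\le Cd+CP\{p(z'\mid X)\le b<p(z\mid X)\}\le C(d+u+d/u).
\]
The semimetric is thus uniformly small when $|H(z)-H(z')|$ is small. Each path is therefore a uniformly continuous function of $H(z)$. It vanishes at $z=t$, where $H=0$, and $H\le1-c^2$ on $[-t,t]$. So it belongs to $\mathcal T$. The functional delta method (van der Vaart and Wellner, 1996, Theorem 3.9.4) now gives the stated expansion.

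\emph{Step 4: efficiency.} By Lemma \ref{lem1} with $r_a\equiv1$, Assumptions \ref{a1}--\ref{a4} restrict the observed law only through positivity. Let $P_\epsilon=(1+\epsilon S)P$ for a bounded function $S$ of the observation with mean zero. The functions $e$ and $p$ change by $O(\epsilon)$ uniformly. Apply \eqref{bias} under $P_\epsilon$, with the original $(e,p)$ as working models. The margin condition gives
\[
H_\epsilon(z)=H(z)+\epsilon E\{\xi(z)S\}+O(\epsilon^2)
\]
uniformly in $z$. By Step 3 and the Cauchy--Schwarz inequality, $E\{\xi(\cdot)S\}$ belongs to $\mathcal T$. By Step 1, the derivative of the bound along this submodel is $E(\IF\cdot S)$. These scores are dense among mean-zero functions, so $\IF$ is the canonical gradient.

\emph{Step 5: the variance.} We have $\Pi\widehat H\to H$ uniformly in probability, and all risk sets have mass at least $c^2/2$. Integration by parts shows that the distribution function of $\widehat m$ converges uniformly to that of $m$. The scores have uniformly bounded variation in $z$. A second integration by parts therefore lets us replace $\widehat m$ by $m$, with an error that is $o_p(1)$ uniformly over individuals. By Step 2 and the conditional Markov inequality, the fitted scores can then be replaced by $\xi_i$ in empirical mean square. The law of large numbers completes the proof. \qed

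\subsection{Theorem 5 (Computable bounds on incidences)}

Let $G$ be the product-limit survival function of the censoring hazard \eqref{cens}. The at-risk mass is the product of the left limits of $G$ and of the failure survival function. Hence
\begin{equation}\label{ipcw}
F_j^a(t)=\int_{(0,t]}\frac{\mu^a(T\in ds,\Delta=j)}{G(s-)}.
\end{equation}

(i) Enlarging the restriction of $\mu^a$ to $\{T\le t\}$ increases the numerator of \eqref{cens} and decreases its denominator. It therefore increases \eqref{ipcw}, for every cause and at every time up to $t$. This restriction is largest when $r_a=\Gamma$ on $\{T\le t\}$ and smallest when $r_a=1/\Gamma$ there.

Put $v=P_x^a(T>t)$. On $\{T>t\}$, the mean-one constraint is met by the constant $\{1-\Gamma(1-v)\}/v$ in the first case and $\{1-(1-v)/\Gamma\}/v$ in the second. The first lies in $[1/\Gamma,1]$ when $v\ge1-\kappa$. The second lies in $[1,\Gamma]$ when $v\ge\kappa$.

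(ii) By \eqref{pos}, integration by parts and Duhamel's equation (Gill and Johansen, 1990), the incidence \eqref{haz} is Lipschitz in the supremum norm of the $J+1$ functions $s\mapsto\mu^a(T\le s,\Delta=k)$. Every compatible law is at most $\Gamma$ times the law $\mu^\circ$ obtained with $r_a\equiv1$.

Choose $O(1/\epsilon)$ grid times in $[0,t]$ with $\mu^\circ$-mass at most $\epsilon$ strictly between neighbors. Record the $J+1$ functions at the grid times, rounded down to multiples of $\epsilon$. The records are nondecreasing sequences, so there are $2^{O(1/\epsilon)}$ of them. For each record, a linear program finds an admissible $r_a$ whose values lie in the corresponding closed intervals of length $\epsilon$, if one exists. Two laws that satisfy the same program have incidences within $O(\epsilon)$. Evaluate the incidence at one solution of each feasible program, take the largest and smallest values, and rescale $\epsilon$. \qed

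\subsection{Theorem 6 (Hardness)}

We reduce from finding the size $\mathrm{cut}$ of a maximum cut in a graph, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). Both treatment groups receive the same conditional law, and $e\equiv1/2$.

\emph{Censoring times.} Let $M$ be twice the number of vertices plus twice the number of edges. We may assume that $M$ is large, by adding isolated vertices. Put
\[
\eta=M^{-4},\qquad\delta=\eta/4,\qquad\rho=M^{-8},\qquad\theta=(1-1/\Gamma)/2.
\]
Divide the times $1,\ldots,M$ into consecutive blocks, one for each vertex. The first and last times of block $i$ belong to vertex $i$. Between them is one time for each edge incident to $i$. Every vertex and every edge thus owns two times. Put $y_u=0$ at vertex times and $y_u=1$ at edge times.

For each vertex and each edge, create a covariate stratum of probability $2\rho$. Its members are censored at its two times with probability $1/2$ each. An admissible $r$ takes the values $1\pm w$ at these times, with $|w|\le1-1/\Gamma$. By \eqref{set}, the counterfactual censoring masses are therefore
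\[
c_u=\rho(1+\theta d_u),
\]
where $d_u$ has the following form. For vertex $i$, it is $x_i$ at the first time and $-x_i$ at the last. For an edge $ik$ with $i<k$, it is $x_{ik}$ in block $i$ and $-x_{ik}$ in block $k$. The variables $x_i$ and $x_{ik}$ range freely over $[-1,1]$.

\emph{Failure times.} Every other stratum has a single possible outcome, so its weight is fixed. Define
\[
\ell_u=\sum_{w>u}(y_w-y_u)+\sum_{v<u}(y_u-y_v),\qquad
W_u=\tfrac12-\eta u,\qquad Q_u=\tfrac12+\delta(y_u-2\rho\ell_u).
\]
We arrange that these strata have mass $W_u$ at risk after time $u$, of which $B_u=Q_uW_u$ eventually fails from cause 1.
\begin{itemize}
\item At time $1/2$, place cause-2 mass $1-M\rho-W_1$.
\item At time $u+1/2$, for $1\le u<M$, place cause-1 mass $B_u-B_{u+1}$ and cause-2 mass $\eta-(B_u-B_{u+1})$.
\item At $t^*=M+1/2$, place cause-1 mass $B_M$. The remaining mass $W_M-B_M\ge1/8$ survives.
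\end{itemize}
We have $|\ell_u|\le M$, so $Q_u\in[1/4,3/4]$ and $|Q_u-Q_{u+1}|\le2\delta$. Each of the two masses at $u+1/2$ is thus at least $\eta/4-\delta=0$. The law is well defined and has a description of polynomial length.

\emph{Expansion.} Put $C_v=\sum_{w>v}c_w$ and $B_{M+1}=0$. By \eqref{ipcw},
\[
F_1^1(t^*)=\sum_{u=1}^M(B_u-B_{u+1})\prod_{v\le u}\Big(1+\frac{c_v}{W_v+C_v}\Big).
\]
Here $\sum_vc_v=M\rho$ and $W_v\ge1/4$. Expanding to second order gives
\[
F_1^1(t^*)=B_1+\sum_vc_vQ_v+\sum_{v<w}c_vc_w\frac{Q_w-Q_v}{W_v}+O(M^3\rho^3).
\]
This and the following error terms have absolute constants and are uniform in $x$.

Since $\sum_ud_u=\sum_ud_uy_u=0$, the linear term is
\[
\rho\sum_uQ_u-2\delta\rho^2\theta\sum_ud_u\ell_u.
\]
Since $1/W_v=2+O(M\eta)$ and $Q_w-Q_v=\delta(y_w-y_v)+O(\delta M\rho)$, the quadratic term is
\[
2\delta\rho^2\Big\{\sum_{v<w}(y_w-y_v)+\theta\sum_ud_u\ell_u+\theta^2\sum_{v<w}d_vd_w(y_w-y_v)\Big\}+O(\delta\rho^2M^3\eta).
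\]
The terms containing $\ell_u$ cancel.

In the last sum, only pairs made of a vertex time and an edge time contribute. An edge time $w$ inside block $i$ contributes $2x_id_w$ with the two times of vertex $i$. An edge time outside block $i$ contributes zero with them. The sum is therefore $2\sum_{ik}x_{ik}(x_i-x_k)$, taken over the edges. Both $M^3\rho^3$ and $\delta\rho^2M^3\eta$ are $O(\delta\rho^2/M)$. We obtain
\[
F_1^1(t^*)=F_0+4\delta\rho^2\theta^2\sum_{ik}x_{ik}(x_i-x_k)+O(\delta\rho^2/M),
\]
where $F_0=B_1+\rho\sum_uQ_u+2\delta\rho^2\sum_{v<w}(y_w-y_v)$ is an explicit rational number.

\emph{Conclusion.} Maximizing the sum over the edge variables gives $\sum_{ik}|x_i-x_k|$. This function is convex, so its maximum over the cube is attained at a sign vector and equals $2\,\mathrm{cut}$. By symmetry, the minimum of the sum is $-2\,\mathrm{cut}$. The sharp bounds are therefore
\[
F_0\pm8\delta\rho^2\theta^2\,\mathrm{cut}+O(\delta\rho^2/M).
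\]
For large $M$, knowing either bound within $\epsilon=\delta\rho^2\theta^2=\theta^2M^{-20}/4$ determines the integer $\mathrm{cut}$. Since $1/\epsilon$ is polynomial in the size of the graph, the theorem follows. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Baitairian, J.-B., Sebastien, B., Jreich, R., Katsahian, S. and Guilloux, A. (2026). Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713.
\item Cole, S. R. and Hern\'an, M. A. (2004). Adjusted survival curves with inverse probability weights. \emph{Computer Methods and Programs in Biomedicine}, 75.
\item Deng, Y. and Wang, R. (2024). Adjusted Nelson--Aalen estimators by inverse treatment probability weighting with an estimated propensity score. arXiv:2410.00338.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association}, 118.
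\item Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association}, 120.
\item Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1.
\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics}, 18.
\item Lee, S., Park, J. H. and Lee, W. (2024). Sensitivity analysis for unmeasured confounding in estimating the difference in restricted mean survival time. \emph{Statistical Methods in Medical Research}, 33.
\item Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. \emph{Econometrica}, 86.
\item Oakes, D. (1993). A note on the Kaplan--Meier estimator. \emph{The American Statistician}, 47.
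\item Prentice, R. L., Kalbfleisch, J. D., Peterson, A. V., Flournoy, N., Farewell, V. T. and Breslow, N. E. (1978). The analysis of failure times in the presence of competing risks. \emph{Biometrics}, 34.
\item Reid, N. (1981). Influence functions for censored data. \emph{Annals of Statistics}, 9.
\item Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association}, 101.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences}, 72.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics}, 5.
\item Xie, J. and Liu, C. (2005). Adjusted Kaplan--Meier estimator and log-rank test with inverse probability of treatment weighting for survival data. \emph{Statistics in Medicine}, 24.
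\item Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.
\item Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. \emph{Journal of the Royal Statistical Society, Series B}, 81.
\end{list}

\end{document}
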